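\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf On Sharing the Optimum of a Monotone $k$-Submodular Function by Cross-Monotonic Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-3em}
\begin{abstract}
We ask how much of the optimum of a monotone $k$-submodular function can be credited to the items by a cross-monotonic rule. Such a rule sees only the items present, and never raises the share of an item when other items arrive. For $k=1$ the whole optimum can be shared. We prove that for every $k$ the best fraction is exactly $1/k$. If the function is given with a monotone submodular extension to all sets of item-index pairs, the best fraction is $(1+o(1))\sqrt{2/k}$ as $k\to\infty$. If the extension is a coverage function, it is $(2+o(1))/\sqrt k$. A single water-filling rule attains both asymptotic bounds, and for $k=1$ it is the Shapley value.
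\end{abstract}

\section{Introduction}\label{intro}
In $k$-submodular maximization one selects items and gives each of them one of $k$ indices, such as a topic to advertise or a kind of sensor \cite{OY}. The function has diminishing returns as long as the indices stay fixed. The worth of a set of items, however, is its value under the \emph{best} indices, and these change as the set grows. This paper measures how much of the diminishing returns survives.

Let $V$ be a finite set of items and $[k]=\{1,\dots,k\}$. An \emph{assignment} is a set $S\subseteq V\times[k]$ with at most one pair for each item. A function $f$ on assignments is \emph{$k$-submodular} \cite{HK} if
$$f(S)+f(S')\ge f(S\cap S')+f(S\sqcup S')\qquad\text{for all assignments }S,S',$$
where $S\sqcup S'$ is $S\cup S'$ without the items that receive two different indices. It is \emph{monotone} if $f(S)\le f(S')$ whenever $S\subseteq S'$. All our functions satisfy $f(\varnothing)=0$. For $U\subseteq V$, let
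$$\OPT_f(U):=\max\{f(S): S\subseteq U\times[k]\text{ is an assignment}\}.$$

Tang, Wang and Chan \cite{TWC} use this set function to carry Sviridenko's knapsack analysis \cite{Svi} over to $k$-submodular functions. They bound it by twice the sum of the gains of the greedy algorithm of Ward and \v{Z}ivn\'y \cite{WZ}. They trace the jump in their ratio between $k=1$ and $k=2$ to this step, and ask for a ratio that falls gradually with $k$.

The greedy gains undergo a second change at $k=2$. For $k=1$ and a fixed order of the items, inserting a new item can only lower the gains of the others. For $k\ge2$, the new item may push a second item to another index and so raise the gain of a third. We ask whether some other way of crediting the items keeps the diminishing returns, and what fraction of $\OPT_f$ it can account for.

A \emph{rule} $\xi$ for a class of functions gives a share $\xi_a(f)\ge0$ to each item $a$ of each function $f$ in the class. We write $\xi_a(f,U)$ for the share of $a$ in the restriction of $f$ to the items $U$. Thus shares depend only on the items present. The rule is \emph{cross-monotonic} if
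$$\xi_a(f,U)\le \xi_a(f,T)\qquad\text{whenever } a\in T\subseteq U,$$
and it is \emph{$\gamma$-balanced} if
$$\gamma\cdot\OPT_f(U)\le\sum_{a\in U}\xi_a(f,U)\le\OPT_f(U)\qquad\text{for all } f \text{ and } U.$$
The \emph{threshold} of a class is the supremum of those $\gamma$ for which it has a cross-monotonic $\gamma$-balanced rule. There is no limit on computation or on the number of items.

Besides the class of all monotone $k$-submodular functions, we consider two classes in which $f$ is given on \emph{all} subsets of $V\times[k]$, and a rule may use all these values. We call such an $f$ \emph{pair-submodular} if it is a monotone submodular set function. We call it a \emph{coverage function} if each pair covers a set of points with non-negative weights and $f$ is the total weight covered. In both cases $f$ is monotone $k$-submodular on assignments, and $\OPT_f$ is still a maximum over assignments. The entropy objective of sensor placement and the welfare of $k$ bidders with monotone submodular valuations are pair-submodular. The $k$-topic influence function of \cite{OY} is a coverage function.

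We find the threshold of the first class exactly, and those of the other two up to a factor $1+o(1)$ as $k\to\infty$ (see Theorems \ref{thm:general}, \ref{thm:rule} and \ref{thm:upper}).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Class & Achieved by a rule & No rule exceeds\\
\midrule
Monotone $k$-submodular & $1/k$ & $1/k$\\
Pair-submodular & $1/\bigl(1+\sqrt{(k-1)/2}\bigr)$ & $\sqrt{2/k}$\\
Coverage & $(2-o(1))/\sqrt k$ & $2/\sqrt k$\\
\bottomrule
\end{tabular}
\end{center}

For general functions, then, nothing improves on giving all items the same index. A submodular extension helps for every $k\ge2$, and by a factor of order $\sqrt k$. In unconstrained maximization it helps by at most a constant factor.

The last row also has a meaning in fair division with money. Suppose that agents divide a fixed set of goods, and that the valuation of agent $a$ is given as the maximum of $k$ non-negative additive functions $v_{a,1},\dots,v_{a,k}$ (an XOS valuation with $k$ clauses). The optimal welfare of a group $U$ is $\OPT_f(U)$ for the coverage function $f(S)=\sum_g\max_{(a,i)\in S}v_{a,i}(g)$, and every coverage function arises in this way. Hence $(2+o(1))/\sqrt k$ is the largest fraction of the welfare that can always be distributed so that no agent profits from the arrival of another.

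\medskip\noindent\textbf{Related works.} Our question lies between two lines of research. We know of no earlier bounds on these thresholds in terms of $k$.

\noindent\emph{$k$-submodular maximization.} For monotone functions without constraints, the ratio $\frac{k}{2k-1}$ of Iwata \emph{et al.} \cite{ITY} is optimal in the value oracle model, as Chen \cite{Chen} recently showed. Under a knapsack constraint, the ratio of \cite{TWC} was raised to $\frac12-\epsilon$ by Zhou \emph{et al.} \cite{ZHW} and to $\frac12$ by Wang \cite{Wang}. A monotone $k$-submodular function need not have a monotone submodular extension; an example is given in \cite[Appendix B]{CGSS}. Even when it has one, $\OPT_f$ need not be submodular. Such examples are known for welfare as a function of the goods \cite{LLN} and as a function of the agents \cite[Appendix J]{BF}.

\noindent\emph{Cross-monotonic sharing.} Cross-monotonicity is a standard requirement in cost sharing \cite{Spr,MS}, and in fair division it is called population monotonicity \cite{Tho}. The Shapley value of a submodular function has this property, which Moulin \cite{Mou} applied to fair division with money. P\'al and Tardos \cite{PT} obtained approximately balanced shares for network design from ``ghost'' processes, which continue regardless of the solution actually built. Immorlica \emph{et al.} \cite{IMM} proved impossibility results by comparing a coalition with symmetric subcoalitions. We use both ideas. B\"ohm \emph{et al.} \cite{BBLM} study the related question of how far an optimal cost is from a submodular function.

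\section{Preliminaries}

Items are named by natural numbers. An assignment is \emph{full} if it has a pair for every item. We write $X+p$ for $X\cup\{p\}$, and $z_+$ for $\max\{z,0\}$. A set function $g$ is submodular if and only if all its \emph{second differences} $g(X+p+q)-g(X+p)-g(X+q)+g(X)$, with distinct $p,q\notin X$, are non-positive. A non-decreasing concave function of a monotone submodular function is monotone submodular.

We recognize $k$-submodular functions through the following characterization.

\begin{proposition}[\cite{WZ}]\label{prop:wz}
A function on assignments is monotone $k$-submodular if and only if it is monotone and submodular on the subsets of every full assignment.
\end{proposition}

A \emph{symmetry} of $f$ on $T\subseteq V$ is a permutation of $T$, together with a permutation of $[k]$, that leaves the restriction of $f$ to $T$ unchanged. The set $T$ is \emph{homogeneous} if every item of $T$ is mapped to every other by some symmetry. All our impossibility results rest on the next lemma, which adapts the method of \cite{IMM}.

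\begin{lemma}\label{lem:test}
Suppose that one of the three classes has a cross-monotonic $\gamma$-balanced rule. Let $f$ be a function of that class on a disjoint union $C\cup A$, and let each $e\in A$ belong to a homogeneous set $T_e$. Then
$$\gamma\cdot\OPT_f(C\cup A)\le\OPT_f(C)+\sum_{e\in A}\frac{\OPT_f(T_e)}{|T_e|}.$$
\end{lemma}
\begin{proof}
Let $C\cup A\subseteq[n]$. For a function $g$ whose items lie in $[n]$, let $g^{\alpha,\beta}$ be its copy under permutations $\alpha$ of $[n]$ and $\beta$ of $[k]$. Replace $\xi_a(g)$ by the average of $\xi_{\alpha(a)}(g^{\alpha,\beta})$ over all $\alpha$ and $\beta$. Renaming commutes with restriction, so the new shares are cross-monotonic and $\gamma$-balanced. They are also invariant under symmetries. Hence all items of $T_e$ have the same share in $T_e$, and
$$\xi_e(f,C\cup A)\le\xi_e(f,T_e)\le \OPT_f(T_e)/|T_e|.$$
Moreover, $\sum_{a\in C}\xi_a(f,C\cup A)\le\sum_{a\in C}\xi_a(f,C)\le\OPT_f(C)$. Adding these bounds proves the lemma.
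\end{proof}

\section{General $k$-submodular functions}\label{sec:general}

To apply Lemma \ref{lem:test}, we build a function in which the items of $A$ are worth $1$ each when taken together. Each of them is also indistinguishable from the other items of a set $T_e$ that is worth only about $1/k$ per item. Those other items all come from a common set $C$, much smaller than $A$.

Fix $k\ge2$ and $\epsilon$ such that $1/\epsilon\ge2$ is an integer. Let $m$ be a large multiple of $1/\epsilon$. In this section, asymptotic notation refers to $m\to\infty$ with $k$ and $\epsilon$ fixed. Put $C=[m]^k$. For $R\subseteq[m]$ with $|R|=\epsilon m$, define
\begin{align*}
D_R&=\{x\in C:\text{ exactly one coordinate of $x$ lies outside }R\},\\
S_R&=\{(x,i): x\in D_R,\ x_i\notin R\}.
\end{align*}
With $\kappa=(\epsilon m)^{k-1}$ and $\nu=\epsilon^{k-1}(1-\epsilon)$, both sets have size
$$t=k(1-\epsilon)m\kappa=k\nu m^k .$$
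A uniformly random full assignment contains a $1/k$ fraction of $S_R$ on average. We first show, by an argument in the style of the Johnson bound for codes, that no assignment does noticeably better for many sets $R$ of a suitable family.

\begin{lemma}\label{lem:list}
For all large $m$ there is a family $\mathcal R$ of $N=m^k/\epsilon$ subsets of $[m]$, each of size $\epsilon m$, with the following property. For every full assignment $Z$ of $C$, at most $L=2/(k\nu\epsilon^2)$ sets $R\in\mathcal R$ satisfy
\begin{equation}\label{eq:active}
|Z\cap S_R|\ge(1/k+\epsilon)\,t .
\end{equation}
\end{lemma}
\begin{proof}
Choose the $N$ sets independently and uniformly. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the intersection of two of them differs in size from $\epsilon^2m$ by more than $m^{2/3}$ with probability at most $2\exp(-2m^{1/3})$. Since $N$ is polynomial in $m$, we can fix a choice in which this happens for no two sets. For distinct $R,R'\in\mathcal R$ we then have, uniformly,
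$$|S_R\cap S_{R'}|=k\,|R\cap R'|^{k-1}\bigl(m-|R\cup R'|\bigr)=(k\nu^2+o(1))\,m^k .$$
Let $u_R=\mathbf 1_{S_R}-\nu\mathbf 1\in\mathbb R^{C\times[k]}$. Then
$$\|u_R\|^2\le t,\qquad \langle u_R,u_{R'}\rangle=|S_R\cap S_{R'}|-k\nu^2m^k=o(t),\qquad \langle\mathbf 1_Z,u_R\rangle=|Z\cap S_R|-t/k .$$
Suppose that $l\ge1$ sets satisfy \eqref{eq:active}. The Cauchy--Schwarz inequality for $\mathbf 1_Z$ and the sum of their vectors gives $(l\epsilon t)^2\le m^k\bigl(lt+l^2\cdot o(t)\bigr)$. That is, $k\nu\epsilon^2\le1/l+o(1)$, and so $l\le L$ for large $m$.
\end{proof}

\begin{theorem}\label{thm:general}
For every $k\ge1$, monotone $k$-submodular functions have a cross-monotonic $\frac1k$-balanced rule, and they have no cross-monotonic $\gamma$-balanced rule with $\gamma>\frac1k$.
\end{theorem}
\begin{proof}
For the first claim, let $g_i(U)=f(U\times\{i\})$, which is monotone submodular. Set
$$\xi_a(f,U)=\frac1k\sum_{i=1}^k\Bigl(g_i(\{b\in U:b\le a\})-g_i(\{b\in U:b<a\})\Bigr).$$
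These shares are cross-monotonic, and their sum is $\frac1k\sum_ig_i(U)\le\OPT_f(U)$. Every assignment $S\subseteq U\times[k]$ satisfies $f(S)\le\sum_if(S\cap(U\times\{i\}))\le\sum_ig_i(U)$ by Proposition \ref{prop:wz}. So the rule is $\frac1k$-balanced.

The second claim is trivial for $k=1$. Let $k\ge2$, and take $\mathcal R$ from Lemma \ref{lem:list}.

\medskip\noindent\emph{The function.} For each $R\in\mathcal R$, choose a point $x^R\in D_R$ and create a new item $e_R$. Let $A$ be the set of new items, and let $n=m^k+N=\Theta(t)$ be the total number of items. If $i$ is the coordinate with $x^R_i\notin R$, we call $p_R=(e_R,i)$ a \emph{key}. Let $K$ be the set of keys.

Give each pair $(x,i)$ with $x\in C$ the \emph{color} $(i,x_i)$, and give $(e_R,i)$ the color of $(x^R,i)$. For a set $X$ of pairs, let
$$\rho(X)=\sum_{\text{colors }c}\varphi(\text{number of pairs of color $c$ in }X),\qquad \varphi(u)=\int_0^u\min\{1,(2-v/\kappa)_+\}\,dv .$$
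We have $\varphi(u)=u$ for $u\le\kappa$, and $\varphi(u)\le\min\{u,2\kappa\}$ for all $u$. The marginal gains of $\rho$ lie in $[0,1]$, and its second differences lie in $[-1/\kappa,0]$.

Fix a smooth non-increasing function $\chi$, independent of $m$, that equals $1$ on $[0,\frac1k+6\epsilon]$ and $0$ on $[\frac1k+7\epsilon,\infty)$. Define
$$G(u)=\int_0^u\chi(v/t)\,dv,\qquad w(u)=G(u+1)-G(u),\qquad b(u)=\epsilon\Bigl(u-\frac{u^2}{4n}\Bigr).$$
The function $G$ is concave and non-decreasing. The function $w$ is non-increasing with values in $[0,1]$, and $|w'|=O(1/t)$ and $|w''|=O(1/t^2)$ everywhere. On $\{0,\dots,n\}$, the first differences of $b$ lie in $[\epsilon/2,\epsilon]$ and its second differences equal $-\epsilon/(2n)$.

For an assignment $X$ of $C\cup A$, let $X_R$ consist of the pairs of $X$ whose item is in $D_R\setminus\{x^R\}$. Our function is
\begin{equation}\label{eq:f}
f(X)=b(|X|)+G\bigl(\rho(X\setminus K)\bigr)+\sum_{R:\ p_R\in X}w\bigl(\rho(X_R)\bigr).
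\end{equation}

\medskip\noindent\emph{The function is monotone $k$-submodular.} By Proposition \ref{prop:wz}, we may fix a full assignment $Z$ and consider only its subsets $X$. Call $R$ \emph{active} if \eqref{eq:active} holds. At most $L=O(1)$ sets are active.

A pair in $(D_R\times[k])\setminus S_R$ has one of the $k\epsilon m$ colors in $[k]\times R$. So if $R$ is not active, then
$$\rho(X_R)\le|Z\cap S_R|+k\epsilon m\cdot2\kappa\le\Bigl(\frac1k+\epsilon\Bigr)t+\frac{2\epsilon}{1-\epsilon}\,t\le\Bigl(\frac1k+5\epsilon\Bigr)t .$$
For large $m$ this gives $w(\rho(X_R))=1$ for all $X\subseteq Z$. The term of such an $R$ in \eqref{eq:f} is therefore just the indicator of $p_R\in X$. The term $G(\rho(X\setminus K))$ is monotone submodular. It remains to check that $b$ outweighs the active terms.

Adding a key changes no set $X_R$, so it does not decrease $f$. Adding any other pair decreases each active term by $O(1/t)$, and increases $b(|X|)$ by at least $\epsilon/2$. Hence $f$ is monotone for large $m$.

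Now consider the second difference of an active term with respect to pairs $p,q$. If one of them is $p_R$, it is non-positive, because $w(\rho(X_R))$ does not increase with $X$. Otherwise it is either zero or of the form
$$w(r+\alpha+\beta-\zeta)-w(r+\alpha)-w(r+\beta)+w(r),\qquad \alpha,\beta\in[0,1],\quad \zeta\in[0,1/\kappa].$$
This is at most $\sup|w''|+\sup|w'|/\kappa=O(1/t^2+1/(t\kappa))$, which is $o(1/n)$ because $n=\Theta(t)$ and $\kappa\to\infty$. Every second difference of $f$ is thus at most $-\epsilon/(2n)+L\cdot o(1/n)$, and is negative for large $m$.

\medskip\noindent\emph{The homogeneous sets.} Let $T_R=(D_R\setminus\{x^R\})\cup\{e_R\}$. We claim that every assignment $X\subseteq T_R\times[k]$ satisfies
\begin{equation}\label{eq:restr}
f(X)=b(|X|)+G(\rho(X)).
\end{equation}
This is clear if $p_R\notin X$. If $p_R\in X$, then $X\setminus K=X_R$. Exactly $\kappa$ pairs of $T_R\times[k]$ have the color of $p_R$, so $\rho(X)=\rho(X_R)+1$. Now \eqref{eq:restr} follows from $G(u)+w(u)=G(u+1)$.

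Identify $e_R$ with $x^R$, so that $T_R$ becomes $D_R$. The right side of \eqref{eq:restr} is unchanged when a permutation of $[m]$ that preserves $R$ is applied to one coordinate. It is also unchanged when the coordinates and the indices are permuted in the same way. These maps act transitively on $D_R$, so $T_R$ is homogeneous.

\medskip\noindent\emph{The bound.} From \eqref{eq:f} and \eqref{eq:restr} we obtain
\begin{align*}
\OPT_f(T_R)&\le\epsilon t+(1/k+7\epsilon)t,\\
\OPT_f(C)&\le(1+\epsilon)m^k\le2\epsilon N,\\
\OPT_f(C\cup A)&\ge f(K)\ge N.
\end{align*}
Since $|T_R|=t$, Lemma \ref{lem:test} gives $\gamma\le\frac1k+10\epsilon$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Pair-submodular functions}\label{sec:pair}

Let $f$ be pair-submodular on the items $U$. For $x\in[0,1]^{U\times[k]}$, let $F(x)$ be the expected value of a random set that contains each pair $p$ independently with probability $x_p$. This is the multilinear extension of $f$. Its partial derivatives are non-negative, and they are non-increasing in every coordinate. We define the \emph{price} of a pair $p$ at level $\lambda\in[0,1]$ as
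$$\pi_p(\lambda)=\frac{\partial F}{\partial x_p}(\lambda\mathbf 1)=\E\bigl[f(Q+p)-f(Q)\bigr],$$
where $Q$ contains each pair of $U\times[k]$ other than $p$ independently with probability $\lambda$. The price is continuous and non-increasing in $\lambda$. By Owen's formula \cite{Owen}, its integral over $[0,1]$ is the Shapley value of $p$.

The set $Q$ need not be an assignment. Like the ghosts of \cite{PT}, all $k$ pairs of an item lower the prices, whichever index the item finally takes. In Algorithm \ref{alg:wf}, each item spreads one unit of mass over its $k$ price curves and collects the area under them.

\begin{algorithm}[ht]
\caption{\bf Water-Filling}\label{alg:wf}
\begin{algorithmic}[1]
\REQUIRE A pair-submodular function $f$ on the items $U$
\ENSURE Shares $\xi_a(f,U)$ and a random full assignment $S$
\FOR{every $a\in U$}
\STATE Choose $x_{a,1},\dots,x_{a,k}\ge0$ with sum $1$ that maximize $\sum_{i=1}^k\int_0^{x_{a,i}}\pi_{a,i}(\lambda)\,d\lambda$
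\STATE Let $\xi_a(f,U)$ be the maximum value
\STATE Independently of the other items, give $a$ the index $i$ in $S$ with probability $x_{a,i}$
\ENDFOR
\RETURN the shares and $S$
\end{algorithmic}
\end{algorithm}

The shares are deterministic. The assignment $S$ serves to show that they can be paid.

\begin{lemma}\label{lem:budget}
Water-Filling is cross-monotonic, and $\sum_{a\in U}\xi_a(f,U)\le\E[f(S)]\le\OPT_f(U)$.
\end{lemma}
\begin{proof}
When items are added to $U$, the random set $Q$ can be coupled so that it only grows. By submodularity no price increases, and so no share increases.

Let $x$ be the vector chosen in Line 2, and let $y_p(\lambda)=\min\{\lambda,x_p\}$. Since $y(\lambda)\le\lambda\mathbf 1$,
$$F(x)=\sum_p\int_0^{x_p}\frac{\partial F}{\partial x_p}(y(\lambda))\,d\lambda\ge\sum_p\int_0^{x_p}\pi_p(\lambda)\,d\lambda=\sum_{a\in U}\xi_a(f,U).$$
To compare $F(x)$ with $\E[f(S)]$, fix an item $a$ and a set $X$ of pairs of other items. Adding each pair $(a,i)$ independently with probability $x_{a,i}$ has expected gain at most $\sum_ix_{a,i}(f(X+(a,i))-f(X))$, by submodularity. This is exactly the expected gain of the single pair drawn in Line 4. Changing the sampling for one item at a time gives $F(x)\le\E[f(S)]$.
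\end{proof}

Let $\psi(\lambda)=\lambda+(1-\lambda)\ln(1-\lambda)$, which increases from $0$ to $1$ on $[0,1]$. Let $\gamma_k\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:gamma}
\gamma_k+(k-1)\,\psi(\gamma_k)=1 .
\end{equation}
For instance, $\gamma_1=1$, $\gamma_2\approx0.682$ and $\gamma_3\approx0.576$.

\begin{theorem}\label{thm:rule}
On pair-submodular functions, Water-Filling is cross-monotonic and $\gamma_k$-balanced, where
$$\gamma_k\ge\frac1{1+\sqrt{(k-1)/2}} .$$
On coverage functions it is $\frac{2-o(1)}{\sqrt k}$-balanced, where the $o(1)$ term depends only on $k$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:budget}, we only need lower bounds on $\Xi=\sum_a\xi_a(f,U)$. Let $O$ be an optimal assignment. By monotonicity we may take it to be full.

For each item $a$, let $\tau_a=\max_i\pi_{a,i}(x_{a,i})\ge0$. If $x_{a,i}>0$, then $\pi_{a,i}(x_{a,i})=\tau_a$, since otherwise moving a little mass would improve Line 2. Thus $\pi_{a,i}\ge\tau_a$ on $[0,x_{a,i})$ and $\pi_{a,i}\le\tau_a$ on $[x_{a,i},1]$. It follows that $\Xi=\tau+H(1)$, where
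$$\tau=\sum_{a\in U}\tau_a,\qquad H(\lambda)=\sum_{a\in U}\sum_{i=1}^k\int_0^\lambda\bigl(\pi_{a,i}(z)-\tau_a\bigr)_+\,dz .$$
Each item has $k$ pairs in total and one pair in $O$. Hence
$$F(\lambda\mathbf 1)=\sum_p\int_0^\lambda\pi_p(z)\,dz\le k\tau\lambda+H(\lambda),\qquad \sum_{p\in O}\pi_p(\lambda)\le\tau+H'(\lambda).$$
Add $O$ to the random set that defines $F(\lambda\mathbf 1)$. A pair is missing from that set with probability $1-\lambda$, so monotonicity and submodularity give
$$f(O)\le F(\lambda\mathbf 1)+(1-\lambda)\sum_{p\in O}\pi_p(\lambda)\le k\tau\lambda+H(\lambda)+(1-\lambda)\bigl(\tau+H'(\lambda)\bigr).$$
For $\lambda<1$ this can be written as
$$\frac{d}{d\lambda}\,\frac{H(\lambda)}{1-\lambda}\ge\frac{f(O)-k\tau}{(1-\lambda)^2}+\frac{(k-1)\tau}{1-\lambda}.$$
Integrating from $0$ yields $H(\lambda)\ge\lambda(f(O)-k\tau)-(k-1)\tau(1-\lambda)\ln(1-\lambda)$. Therefore
$$\Xi\ge\tau+H(\lambda)\ge\lambda f(O)+\tau\bigl(1-\lambda-(k-1)\psi(\lambda)\bigr).$$
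As $\lambda$ increases to $\gamma_k$, the coefficient of $\tau$ tends to zero by \eqref{eq:gamma}. So $\Xi\ge\gamma_kf(O)$.

To estimate $\gamma_k$ for $k\ge2$, note that $\psi(\lambda)=\int_0^\lambda-\ln(1-z)\,dz\le\frac{\lambda^2}{2(1-\lambda)}$. Then \eqref{eq:gamma} gives $(1-\gamma_k)^2\le\frac{k-1}2\gamma_k^2$, which is the stated bound.

\medskip
Now let $f$ be a coverage function and $k\ge2$. A point that is covered by $\mu$ pairs of $U\times[k]$ contributes its weight times $(1-\lambda)^{\mu-1}$ to the price of each of them. Put $\theta=k^{-1/4}$ and $\eta=(1-\theta)/k$. One feasible choice in Line 2 gives mass $\eta+\theta$ to the pairs of $O$ and mass $\eta$ to all other pairs. Under this choice, a point covered by $O$ contributes to the total at least its weight times
\begin{equation}\label{eq:point}
\bigl(1-(1-\eta)^\mu\bigr)+\int_\eta^{\eta+\theta}(1-\lambda)^{\mu-1}\,d\lambda .
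\end{equation}
The integral equals $\bigl((1-\eta)^\mu-(1-\eta-\theta)^\mu\bigr)/\mu$. For real $\mu\in[k^{1/3},3\sqrt k]$ we have $\eta\mu\to0$ and $\theta\mu\to\infty$, uniformly as $k\to\infty$. In this range the two terms of \eqref{eq:point} are $(1-o(1))\mu/k$ and $(1-o(1))/\mu$, and their sum is at least $(2-o(1))/\sqrt k$.

The first term increases with $\mu$, so it is at least $(3-o(1))/\sqrt k$ for $\mu>3\sqrt k$. The second term decreases with $\mu$, so it is at least $(1-o(1))k^{-1/3}$ for $\mu<k^{1/3}$. Summing over the points covered by $O$ gives $\Xi\ge\frac{2-o(1)}{\sqrt k}f(O)$.
\end{proof}

We next show that neither leading constant can be improved.

\begin{theorem}\label{thm:upper}
Let $k\ge1$.
\begin{itemize}
\item[(i)] Pair-submodular functions have no cross-monotonic $\gamma$-balanced rule with $\gamma>\sqrt{2/k}$.
\item[(ii)] Coverage functions have no cross-monotonic $\gamma$-balanced rule with $\gamma>2/\sqrt k$.
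\item[(iii)] For every $\gamma>2/\sqrt k$ there is a single coverage function whose sets of items admit no cross-monotonic $\gamma$-balanced shares, even if the shares may depend on the whole function.
\end{itemize}
\end{theorem}
\begin{proof}
Both bounds are at least $1$ for $k\le2$, so let $k\ge3$. Fix a rational $s>0$, let $t>s$ be an integer, and put $\delta=s/t$. For integers $u\ge0$, let
$$w(u)=(1-\delta u)_+\quad\text{in part (i)},\qquad w(u)=(1-\delta)^u\quad\text{in parts (ii) and (iii)}.$$
In both cases $w$ is convex and non-increasing, with $w(0)=1$ and $w(1)=1-\delta$. Define
$$G(u)=\sum_{v=0}^{u-1}w(v),\qquad P(u)=G(u+1)-1,\qquad W=\sum_{v\ge0}w(v).$$

\medskip\noindent\emph{The function.} Let $C=[t]^k$. A \emph{line in direction $i$} is a set of $t$ points of $C$ that agree outside coordinate $i$. Create an item $e_\ell$ for each line $\ell$, and let $A$ be the set of these $kt^{k-1}$ items. If $\ell$ has direction $i$, we call $(e_\ell,i)$ a key.

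Give each pair $(x,j)$ with $x\in C$ the color $(j,x_j)$. If $(e_\ell,j)$ is not a key, give it the common color of the pairs in $\ell\times\{j\}$. Keys have no color. For a set $X$ of pairs, let $d_j(X)$ be the number of distinct colors among its pairs of index $j$. Let $r(X)$ be the number of its pairs in $A\times[k]$ that are not keys. For a line $\ell$ in direction $i$, let
$$\Gamma_\ell(X)=\begin{cases}1&\text{if }(e_\ell,i)\in X,\\ 1-w\bigl(|X\cap(\ell\times\{i\})|\bigr)&\text{otherwise.}\end{cases}$$
We set
\begin{equation}\label{eq:grid}
f(X)=\sum_{j=1}^kP(d_j(X))+\sum_\ell\Gamma_\ell(X)+\delta\,r(X).
\end{equation}

Every term is monotone submodular, because $P$ and $1-w$ are concave and non-decreasing and $1-w\le1$. When $w(u)=(1-\delta)^u$, every term is a coverage function. Indeed, $1-w(u)$ is then the probability that $u$ given elements meet a random set that contains each element independently with probability $\delta$. For $\Gamma_\ell$ we take the outcomes of this random set as points, and let the key cover all of them. The same description applies to $P=\frac{1-\delta}{\delta}(1-w)$, with colors as the elements.

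\medskip\noindent\emph{The homogeneous sets.} Let $\ell$ have direction $i$, and let $T_\ell=\ell\cup\{e_\ell\}$. Consider a set $X\subseteq T_\ell\times[k]$ with $u_j$ pairs of index $j$, and let $u=|X\cap(\ell\times\{i\})|$. The pairs of index $i$ contribute $P(u)+1-w(u)=G(u)$ if the key is absent, and $P(u)+1=G(u+1)$ if it is present.

For $j\ne i$, all pairs of index $j$ have the same color, and each contributes a further $\delta$. For $x\in\ell$ this amount comes from the line through $x$ in direction $j$, and for $e_\ell$ it comes from the last term of \eqref{eq:grid}. Altogether,
$$f(X)=G(u_i)+\sum_{j\ne i}\bigl(P(1)\min\{u_j,1\}+\delta u_j\bigr).$$
This is invariant under all permutations of the $t+1$ items, so $T_\ell$ is homogeneous.

\medskip\noindent\emph{The bounds.} The last formula gives $\OPT_f(T_\ell)\le W+k+\delta(t+1)$. Since $1-w(u)\le\delta u$ and an assignment has at most one pair for each item, $\OPT_f(C)\le kW+\delta t^k$. The keys form an assignment of value $kt^{k-1}$. By Lemma \ref{lem:test},
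\begin{equation}\label{eq:final}
\gamma\le\frac{W}{t^{k-1}}+\frac sk+\frac{W+k}{t+1}+\frac st .
\end{equation}
Let $t\to\infty$. In part (i) we have $W\le1+\frac t{2s}$, so $\gamma\le\frac sk+\frac1{2s}$, and we let $s$ tend to $\sqrt{k/2}$. In part (ii) we have $W=\frac ts$, so $\gamma\le\frac sk+\frac1s$, and we let $s$ tend to $\sqrt k$.

\medskip\noindent\emph{A single function.} For part (iii), fix $s$ and $t$ for which \eqref{eq:final} fails. All weights are rational, so after scaling we may assume that $f$ counts the covered points of a finite set $\Omega$. Let $f^*$ be the coverage function that has $|C\cup A|$ identical items for every $k$-tuple of subsets of $\Omega$. Index $i$ of such an item covers the $i$-th subset. Then $f$ is a restriction of $f^*$.

Suppose that $f^*$ had the required shares. Average them over all permutations of the items that preserve $f^*$. By inclusion-exclusion, the restriction of $f$ to $T_\ell$ determines, for each $X\subseteq T_\ell\times[k]$, how many points are covered by all pairs of $X$ and by no other pair of $T_\ell\times[k]$. So every permutation of $T_\ell$ is induced by a permutation of $\Omega$. Together with a rearrangement of identical items, this extends it to a permutation that preserves $f^*$. The averaged shares in $T_\ell$ are therefore equal. The proof of Lemma \ref{lem:test} now gives \eqref{eq:final}, a contradiction.
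\end{proof}

\section{Discussions}

The two constructions explain the gap between $1/k$ and $1/\sqrt k$. In both, a key loses most of its value once about a $1/s$ fraction of its homogeneous set takes the right indices, and this holds its share to about $1/s$. In Section \ref{sec:pair}, the items of $C$ must themselves carry the value that they take from the keys, which produces the term $s/k$ in \eqref{eq:final}. In Section \ref{sec:general}, submodularity is needed only within one full assignment at a time. By Lemma \ref{lem:list}, such an assignment affects only $O(1)$ keys as long as $s$ is slightly below $k$, and the term disappears.

We have shared the unconstrained optimum, which is the quantity that appears in the proof in \cite{TWC}. The optimum under a knapsack constraint admits no constant fraction, even for $k=1$, unit costs and coverage functions. To see this for an integer budget $B\ge2$, take $w(u)=(1-\delta)^u$ with $\delta=1/\sqrt B$. Use \eqref{eq:grid} with $B$ disjoint lines of $t$ items each, where every line uses each of the same $t$ colors once. Lemma \ref{lem:test} holds, with the same proof, for the best value of at most $B$ items. This value is at least $B$ on $C\cup A$, at most $1/\delta+\delta B$ on $C$, and at most $1/\delta$ on each $T_\ell$. Letting $t\to\infty$ gives $\gamma\le2/\sqrt B$.

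Two questions remain. Our bounds for pair-submodular and coverage functions meet only as $k\to\infty$, and we do not know these thresholds for a fixed $k\ge2$. Also, Theorem \ref{thm:general} and Theorem \ref{thm:upper}(i) use the fact that a rule sees only the items present. For coverage functions, Theorem \ref{thm:upper}(iii) shows that knowing the absent items brings no asymptotic gain. We do not know whether this holds for the two larger classes.

\end{document}
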